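# Sharp bounds for nested risk measures of identically distributed Markov data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $T$-stage nested Average Value-at-Risk at level $\alpha$ is known to be bounded by the static Average Value-at-Risk at level $\alpha^T$. We determine how far this level can be raised when the data form an identically distributed Markov chain with $n\ge2$ states and the cost is a function of the last state. For $\alpha\le 1/2$ the reciprocal of the best level is exactly $\sum_{k<n}\binom Tk(\alpha^{-1}-1)^k$. For a law invariant coherent risk measure whose distortion function has slope $a<\infty$ at zero and slope $b>0$ at one, the best level valid for all horizons and all stage dependent transition matrices is exactly $(b/a)^{2^{n-1}-1}$. The upper bounds apply term by term to additive costs.

**Key Words:** Nested risk measures, Average Value-at-Risk, Markov chains, sharp constants, subset sums

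## 1 Introduction

Let $\rho$ be a real valued law invariant coherent risk measure on an $L_p$ space, $p\in[1,\infty)$, over a nonatomic probability space. The main example is

$$\mathsf{AV@R}_\alpha(Z):=\inf_{t\in\mathbb R}\left\{t+\alpha^{-1}\mathbb E[Z-t]_+\right\},\qquad \alpha\in(0,1]. \tag{1.1}$$

For a data process $\xi_1,\dots,\xi_T$, applying $\rho$ to the successive conditional distributions gives the nested risk measure

$$\bar\rho^T(Z):=\rho\left(\rho_{|\xi_1}\left(\cdots\rho_{|\xi_1,\dots,\xi_{T-1}}(Z)\right)\cdots\right).$$

For $\rho=\mathsf{AV@R}_\alpha$, Xin and Shapiro [12, Propositions 3.1 and 3.2] give the bounds

$$\bar\rho^T(Z)\le \mathsf{AV@R}_{\alpha^T}(Z),\qquad\text{and}\qquad \bar\rho^T(Z)\le\alpha^{1-T}\mathsf{AV@R}_\alpha(Z)\ \text{ if } Z\ge0. \tag{1.2}$$

They extend the first bound to comonotonic risk measures and test it on identically distributed sequences. Related bounds with varying levels appear in [5]. Best multiplicative constants on a given scenario tree are studied in [2], where computing them is shown to be NP-hard in general.

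We ask how much (1.2) can be improved when the data are identically distributed and Markov. Fix $n\ge2$. By a *chain* we mean a Markov chain $\xi_1,\dots,\xi_T$ on $\{1,\dots,n\}$ in which every $\xi_t$ has the same positive distribution $\pi$. The transition matrices may depend on $t$, as happens when a seasonal process is modeled on the same quantile classes at every stage. Define

$$\kappa_{n,T}(\rho):=\sup\frac{\bar\rho^T(f(\xi_T))}{\mathbb E[f(\xi_T)]}, \tag{1.3}$$

where the supremum is over all chains and all nonzero $f\ge0$. Then

$$\bar\rho^T(Z)\le\mathsf{AV@R}_\beta(Z)\ \text{ for all chains and all } Z=f(\xi_T)\quad\Longleftrightarrow\quad \beta\le1/\kappa_{n,T}(\rho). \tag{1.4}$$

One direction follows from $\bar\rho^T(Z)\le t+\bar\rho^T([Z-t]_+)$ and (1.1). The other follows from $\mathsf{AV@R}_\beta(Z)\le\beta^{-1}\mathbb E[Z]$ for $Z\ge0$.

Let $g(q):=\rho(\mathbf 1_D)$, where $\mathsf{Pr}(D)=q$, be the distortion function of $\rho$, and put

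$$\psi(q):=1-g(1-q),\qquad a:=\lim_{q\downarrow0}g(q)/q,\qquad b:=\lim_{q\downarrow0}\psi(q)/q .$$

We prove three results, each with a matching lower bound.

* For $\rho=\mathsf{AV@R}_\alpha$ with $\alpha\le1/2$, the constant $\kappa_{n,T}$ equals the sum of the first $n$ terms in the expansion $\alpha^{-T}=\sum_k\binom Tk(\alpha^{-1}-1)^k$. For fixed $n$ and $\alpha\in(1/2,1)$ this holds up to a factor $1+O(1/T)$ (Proposition 3.2).
* If $a<\infty$ and $\psi(q)=O(q^2)$, we find the order of $\kappa_{n,T}$ in $T$ for fixed $n$. For the expected maximum of $m\ge2$ independent copies it is $T^{(n-1)(1-1/m)}$ (Proposition 4.1).
* The sequence $\kappa_{n,T}$ is bounded in $T$ iff $a<\infty$ and $b>0$. Its supremum is then $(a/b)^{2^{n-1}-1}$ (Proposition 4.2).

The last result can be compared with perturbation theory for Markov chains. The invariant distributions of two fixed, entrywise comparable, irreducible transition matrices agree within a factor singly exponential in $n$ (cf. [4],[11]). Here both the nominal and the worst case matrices vary in time, which is the setting of the stability problem in [9].

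Our upper bounds track integrated quantile functions, in the spirit of Lovász and Simonovits [3]. They exploit the fact that events have only the probabilities that are subset sums of $\pi$. The sparseness of subset sums is used for a different purpose in [6]. The doubling construction in the Appendix is reminiscent of reversible pebbling [1] and of algorithmic cooling [7].

## 2 Representations on a finite state space

The only external result we need is that

$$\rho\big(\mathbb E[Z\,|\,\mathcal G]\big)\le\rho(Z) \tag{2.1}$$

for every sub-sigma-algebra $\mathcal G$ (e.g., [10, Corollary 6.30]). In particular $\rho\ge\mathbb E$, and so $\psi(q)\le q\le g(q)$.

Note that $\psi(q)=-\rho(-\mathbf 1_D)$. Apply (2.1) to $\pm\mathbf 1_D$, with $\mathcal G$ generated by an event containing $D$. This shows that $g(q)/q$ is nonincreasing and $\psi(q)/q$ is nondecreasing. Hence $a\in[1,\infty]$ and $b\in[0,1]$ exist, and

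$$g(q)\le aq,\qquad \psi(q)\ge bq,\qquad q\in(0,1]. \tag{2.2}$$

If $a<\infty$, then subadditivity shows that $g$ and $\psi$ are Lipschitz continuous.

Given a chain, let $P_t$, $t\ge2$, be the transition matrix from stage $t-1$ to stage $t$. Let $P_1$ be the matrix with all rows equal to $\pi$. Then $\pi P_t=\pi$ for all $t$. Let $(R_tf)(x)$ be the risk of $f$ under the distribution $P_t(x,\cdot)$ (cf. [8]). The operators $R_t$ are monotone and sublinear, and by the Markov property

$$\bar\rho^T(f(\xi_T))=\mathbb E_\pi[R_1R_2\cdots R_Tf]. \tag{2.3}$$

Appending an identity matrix shows that $\kappa_{n,T}$ is nondecreasing in $T$. We write $P,R$ for any one of the pairs $P_t,R_t$.

**Upper bounds.** Label the states so that $\pi_1\ge\dots\ge\pi_n$. Put $s_j:=\pi_j+\dots+\pi_n$, with $s_j=\pi_j=0$ for $j>n$. Let $f^*$ be the nonincreasing rearrangement of $f$ on $[0,1]$ with respect to $\pi$, and define

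$$I_v(f):=\int_0^vf^*(u)\,du .$$

Thus $I_0=0$, $I_1=\mathbb E_\pi$, and $I_v=v\,\mathsf{AV@R}_v$ for $v>0$. For a set $S$ of states, let $w$ be the nonincreasing rearrangement of $P(\cdot,S)$. Since $R\mathbf 1_S=g(P(\cdot,S))$ and $\pi P=\pi$,

$$I_v(\mathbf 1_S)=\min\{v,\pi(S)\},\qquad I_v(R\mathbf 1_S)=\int_0^vg(w(u))\,du,\qquad\int_0^1w(u)\,du=\pi(S). \tag{2.4}$$

**Lemma 2.1** *Let $\Phi,\Psi$ be finite nonnegative combinations of the functionals $I_v$. If $\Phi(R\mathbf 1_S)\le\Psi(\mathbf 1_S)$ for every set $S$ of states, then $\Phi(Rf)\le\Psi(f)$ for every $f\ge0$.*

**Proof.** Write $f=\sum_i\lambda_i\mathbf 1_{S_i}$ with $\lambda_i\ge0$ and nested sets $S_i$. Both $R$ and $\Phi$ are monotone and sublinear, so

$$\Phi(Rf)\le\sum_i\lambda_i\Phi(R\mathbf 1_{S_i})\le\sum_i\lambda_i\Psi(\mathbf 1_{S_i}).$$

The last sum equals $\Psi(f)$ because the sets are nested. ∎

**Lower bounds.** Call a stochastic matrix $Q$ *admissible* for $P$ if $Qf\le Rf$ for all $f$. This is a condition on each row separately, and $P$ itself satisfies it. For admissible $Q_1,\dots,Q_T$, (2.3) gives

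$$\bar\rho^T(f(\xi_T))\ge\pi Q_1\cdots Q_Tf. \tag{2.5}$$

Further admissible rows are supplied by the inequality

$$\rho(Z)\ge\psi(q)\,\mathbb E[Z\,|\,D]+(1-\psi(q))\,\mathbb E[Z\,|\,D^c],\qquad q=\mathsf{Pr}(D)\in(0,1). \tag{2.6}$$

To verify it, we may assume by (2.1) that $Z=y$ on $D$ and $Z=z$ on $D^c$. Then $\rho(Z)$ equals $z+(y-z)g(q)$ if $y\ge z$, and $z+(y-z)\psi(q)$ otherwise. Since $g\ge\psi$, (2.6) follows. We say that the row given by (2.6) *suppresses* $D$.

**Example 1** Let $a<\infty$, $q\in(0,1)$ and $0<\varepsilon<1-q$. Consider the stationary birth and death chain which attempts a step up with probability $\varepsilon$, attempts a step down with probability $q$, and otherwise stays. Attempts to leave $\{1,\dots,n\}$ have no effect. Then $\pi_j$ is proportional to $(\varepsilon/q)^{j}$.

At stages $t\ge2$ suppress the attempt to step down. With $\theta:=(1-\psi(q))/(1-q)\ge1$, this gives

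$$Q_t(j,j+1)=\theta\varepsilon\quad(j<n),\qquad Q_t(j,j)\ge1-\psi(q)-\theta\varepsilon .$$

At stage 1 suppress the event $\{\xi_1=1\}$. As $\varepsilon\downarrow0$, the ratio $(\pi Q_1)_j/\pi_j$ tends to $1$ for $j=1$ and to $a$ for $j\ge2$.

Now take $f=\mathbf 1_{\{n\}}$ in (2.5) and keep only the nondecreasing paths. There are $\binom{T-1}k$ such paths from $n-k$ to $n$, and $\pi_{n-k}\varepsilon^k=\pi_nq^k$. Letting $\varepsilon\downarrow0$, we obtain

$$\kappa_{n,T}\ge\sum_{k=0}^{n-1}a_k\binom{T-1}{k}(\theta q)^k(1-\psi(q))^{T-1-k}, \tag{2.7}$$

where $a_k:=a$ for $k<n-1$ and $a_{n-1}:=1$.

## 3 Sharp bounds for the nested Average Value-at-Risk measure

In this section $\rho=\mathsf{AV@R}_\alpha$ with $\alpha\in(0,1)$. Put

$$c:=\alpha^{-1}-1,\qquad B_n(T):=\sum_{k=0}^{n-1}\binom Tkc^k .$$

Here $g(q)=\min\{1,q/\alpha\}$, so by (2.4)

$$I_v(R\mathbf 1_S)\le\min\{v,(1+c)\pi(S)\}. \tag{3.1}$$

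**Proposition 3.1** *Let $\alpha\in(0,1/2]$. For every chain and every $Z=f(\xi_T)\ge0$,*

$$\bar\rho^T(Z)\le\sum_{k=0}^{n-1}\binom Tkc^k\,s_{k+1}\,\mathsf{AV@R}_{s_{k+1}}(Z). \tag{3.2}$$

**Proof.** We claim that for $f\ge0$ and $j\le n$,

$$I_{s_j}(Rf)\le I_{s_j}(f)+c\,I_{s_{j+1}}(f). \tag{3.3}$$

By Lemma 2.1 it suffices to consider $f=\mathbf 1_S$.

If $\pi(S)\le s_{j+1}$, the right hand side of (3.3) equals $(1+c)\pi(S)$. If $\pi(S)>s_{j+1}$, then $S$ contains one of the states $1,\dots,j$, and so $\pi(S)\ge\pi_j$. The right hand side is then at least $\pi_j+cs_{j+1}$, which is at least $s_j$ because $c\ge1$. In both cases (3.3) follows from (3.1).

Starting from (2.3) and $\mathbb E_\pi=I_{s_1}$, apply (3.3) $T$ times. By Pascal's rule the coefficient of $I_{s_{k+1}}(f)$ is $\binom Tkc^k$, and the terms with $k\ge n$ vanish. ∎

**Proposition 3.2** *Let $n\ge2$.*

*(i) If $\alpha\in(0,1/2]$, then $\kappa_{n,T}=B_n(T)$ for every $T\ge1$.*

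*(ii) If $\alpha\in(1/2,1)$, then $B_n(T)\le\kappa_{n,T}\le(1+O(1/T))B_n(T)$ as $T\to\infty$, with $n$ and $\alpha$ fixed.*

*Both assertions remain true if (1.3) is restricted to stationary birth and death chains.*

**Proof.** Take $q=1-\alpha$ in Example 1. Then $\psi(q)=0$, $\theta q=c$ and $a=1+c$. For every $\alpha\in(0,1)$, (2.7) becomes

$$\kappa_{n,T}\ge(1+c)\sum_{k=0}^{n-2}\binom{T-1}kc^k+\binom{T-1}{n-1}c^{n-1}=B_n(T).$$

Since $I_v(f)\le\mathbb E_\pi[f]$ for $f\ge0$, assertion (i) now follows from (3.2).

For the upper bound in (ii), choose indices $0=j_0<j_1<\dots<j_d=n$, and put

$$u_i:=\pi_{j_i},\qquad r_i:=s_{j_{i-1}+1}/u_i\ge1 .$$

For $f\ge0$ we have $\mathbb E_\pi[f]\le r_1I_{u_1}(f)$. We also have

$$I_{u_i}(Rf)\le I_{u_i}(f)+c\,r_{i+1}I_{u_{i+1}}(f), \tag{3.4}$$

where the last term is absent for $i=d$. Again it suffices to check this for $f=\mathbf 1_S$, using (3.1). If $\pi(S)\ge u_i$, the right hand side is at least $u_i$. If $\pi(S)<u_i$, then $S\subset\{j_i+1,\dots,n\}$. For $i=d$ this set is empty. For $i<d$ we get $\pi(S)\le r_{i+1}u_{i+1}$, so the right hand side is at least $(1+c)\pi(S)$.

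Iterating (3.4) gives

$$\bar\rho^T(f(\xi_T))\le r_1\cdots r_d\,B_d(T)\,\mathbb E_\pi[f].$$

Let $\eta\in(0,1)$. If $\pi_{j+1}\le\eta\pi_j$ for all $j<n$, use all the indices. Then $d=n$ and $r_i\le(1-\eta)^{-1}$. Otherwise omit one index $j<n$ with $\pi_{j+1}>\eta\pi_j$. Then $d=n-1$, one of the $r_i$ is at most $n/\eta$, and the others are at most $n$. Consequently

$$\kappa_{n,T}\le\max\left\{(1-\eta)^{-n}B_n(T),\ n^n\eta^{-1}B_{n-1}(T)\right\}.$$

For large $T$ take $\eta:=n^nB_{n-1}(T)/B_n(T)=O(1/T)$. ∎

Thus, for $\alpha\le1/2$ and $Z=f(\xi_T)$, the level $\alpha^T$ in (1.2) can be replaced by $1/B_n(T)$, and by nothing larger.

Likewise, the coefficient $\alpha^{1-T}$ can be replaced by $\alpha B_n(T)$, and by nothing smaller. This follows from (1.3), (1.4) and the inequalities

$$\beta\,\mathsf{AV@R}_\beta(Z)\le\alpha\,\mathsf{AV@R}_\alpha(Z)\le\mathbb E[Z],\qquad Z\ge0,\quad \beta\le\alpha .$$

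Both improvements are strict exactly when $n\le T$. For $\alpha=0.05$ and $T=10$, the values used in [12, Figure 2], we have $\alpha^{-T}\approx10^{13}$, whereas $B_2(10)=191$ and $B_3(10)=16436$.

The restriction $\alpha\le1/2$ in (i) cannot be relaxed.

**Example 2** Let $\alpha\in(1/2,1)$, $n=T=2$ and $u:=\min\{\alpha,c\}$. Note that $u>1-\alpha$. Take the stationary chain with $P(1,2)=u$ and $P(2,1)=1$. Then $\pi_1=1/(1+u)\ge\alpha$ and $\pi_2=u/(1+u)$. The nested risk of $\mathbf 1_{\{\xi_2=2\}}$ is $u/\alpha$, and therefore

$$\kappa_{2,2}\ge(1+u)/\alpha>(2-\alpha)/\alpha=B_2(2).$$

## 4 Bounds for general law invariant coherent risk measures

If $a=\infty$, then already $\kappa_{n,1}=\infty$. Suppose that $a<\infty$. For comonotonic $\rho$, the bound of [12, Proposition 4.2] assigns to an event of probability $q$ the value $(a^T+o(1))q$ as $q\downarrow0$. For chains, the factor $a^T$ can always be replaced by one of at most polynomial growth.

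For $T\ge2$ define

$$q_T:=\max\{q:\psi(q)\le1/T\},\qquad\Lambda_T:=Tq_T .$$

Then $\psi(q_T)=1/T$ and $1\le\Lambda_T<T$.

**Proposition 4.1** *Let $a<\infty$ and $T\ge n\ge2$. Then*

$$e^{-1}\left(\Lambda_T/n\right)^{n-1}\le\kappa_{n,T}\le2ne^{n+1}\left(2a\max\{\Lambda_T,\sqrt T\}\right)^{n-1}. \tag{4.1}$$

*In particular, if $\psi(q)=O(q^2)$ as $q\downarrow0$, then $\kappa_{n,T}$ is of exact order $\Lambda_T^{n-1}$ for fixed $n$ and $\rho$.*

**Proof.** For the lower bound take $q=q_T$ in (2.7) and keep only the term $k=n-1$. Then use $\binom{T-1}{n-1}\ge(T/n)^{n-1}$ and $(1-1/T)^{T-1}\ge e^{-1}$.

For the upper bound put

$$\Lambda:=\max\{\Lambda_T,\sqrt T\},\qquad L:=2a\Lambda\ge2,\qquad\Phi:=\sum_{j=1}^nL^{j-1}I_{\pi_j}.$$

For $q\le q_T$ we have $q\le\Lambda/T$. For $q\ge q_T$, monotonicity of $\psi(q)/q$ gives $q\le\Lambda\psi(q)$. Thus

$$q\le\Lambda\left(\psi(q)+1/T\right),\qquad q\in[0,1]. \tag{4.2}$$

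Let $S$ be a nonempty set with least element $k$, so that $\pi_k\le\pi(S)\le\pi_k+s_{k+1}$. With $w$ as in (2.4), define

$$A:=\int_0^{\pi_k}\psi(1-w)\,du,\qquad B:=\int_{\pi_k}^1w\,du .$$

By (2.4) and (4.2),

$$B=\pi(S)-\pi_k+\int_0^{\pi_k}(1-w)\,du\le s_{k+1}+\Lambda\left(A+\pi_k/T\right).$$

Consider the difference $I_{\pi_j}(R\mathbf 1_S)-I_{\pi_j}(\mathbf 1_S)$. It is nonpositive for $j>k$, and it equals $-A$ for $j=k$. For $j<k$ it is at most $aB$, since the first term is at most $\pi_k+aB$ and the second is at least $\pi_k$. Moreover $\sum_{j<k}L^{j-1}\le L^{k-1}/(a\Lambda)$. Hence

$$\Phi(R\mathbf 1_S)-\Phi(\mathbf 1_S)\le L^{k-1}\left(\frac B\Lambda-A\right)\le\frac{L^{k-1}\pi_k}{T}+\frac{nL^{k}\pi_{k+1}}{L\Lambda}\le\frac{n+1}{T}\,\Phi(\mathbf 1_S),$$

where the last step uses $L\Lambda\ge T$.

By Lemma 2.1, $\Phi(R_1\cdots R_Tf)\le e^{n+1}\Phi(f)$ for $f\ge0$. Since $\pi_1\ge1/n$, we have $n^{-1}\mathbb E_\pi\le\Phi\le2L^{n-1}\mathbb E_\pi$ on nonnegative functions. This proves (4.1).

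Finally, if $\psi(q)\le Cq^2$ on $[0,1]$, then $\Lambda_T\ge\sqrt{T/C}$, which gives the last assertion. ∎

For example, take the comonotonic risk measure with $g(q)=1-(1-q)^m$. For integer $m$ it is the expected maximum of $m$ independent copies of the cost. Here $a=m$ and $\Lambda_T=T^{1-1/m}$. So for $m\ge2$ the factor $m^T$ is replaced by one of exact order $T^{(n-1)(1-1/m)}$.

We next determine the best bound that does not depend on the horizon. Suppose that $a<\infty$ and $b>0$, and put $K:=a/b$. Let $V$ be the set of values in $(0,1)$ taken by $\pi(S)$, and let $N(u):=|V\cap[0,u]|$. Define

$$\sigma(u):=\frac{K^{-N(u)}}{\int_0^1K^{-N(v)}\,dv},\qquad\varrho_\pi(f):=\int_0^1\sigma(u)f^*(u)\,du .$$

The function $\sigma$ is a nonincreasing step function with integral one. Hence $\varrho_\pi$ is a convex combination of the measures $\mathsf{AV@R}_v$, $v\in V\cup\{1\}$.

**Proposition 4.2** *Let $n\ge2$. If $a=\infty$ or $b=0$, then $\sup_T\kappa_{n,T}=\infty$. If $a<\infty$ and $b>0$, then for every $T$, every chain and every $f$,*

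$$\bar\rho^T(f(\xi_T))\le\varrho_\pi(f), \tag{4.3}$$

*and*

$$\sup_{T\ge1}\kappa_{n,T}=(a/b)^{2^{n-1}-1}. \tag{4.4}$$

**Proof.** The case $a=\infty$ was noted above. Let $a<\infty$ and $b=0$. The sequence $q_T$ is nonincreasing. If its limit is positive, then $\Lambda_T=Tq_T\to\infty$. If its limit is zero, then $\Lambda_T=q_T/\psi(q_T)\to\infty$. In both cases $\kappa_{n,T}\to\infty$ by (4.1).

Now let $a<\infty$ and $b>0$. Consider a set $S$ with $v:=\pi(S)\in V$. By (2.4) and (2.2),

$$\begin{aligned}
\varrho_\pi(R\mathbf 1_S)-\varrho_\pi(\mathbf 1_S)&=\int_v^1\sigma\, g(w)\,du-\int_0^v\sigma\,\psi(1-w)\,du\\
&\le a\,\sigma(v+)\int_v^1w\,du-b\,\sigma(v-)\int_0^v(1-w)\,du .
\end{aligned}$$

The last two integrals are equal because $\int_0^1w\,du=v$. Also $\sigma(v-)=K\sigma(v+)$. So the right hand side is zero. For the empty set and the whole state space we have $R\mathbf 1_S=\mathbf 1_S$.

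Lemma 2.1 now gives $\varrho_\pi(Rf)\le\varrho_\pi(f)$ for $f\ge0$, and by translation for all $f$. Together with (2.3) and $\mathbb E_\pi\le\varrho_\pi$, this proves (4.3).

The set $V$ is symmetric about $1/2$, so

$$\int_0^1N(u)\,du=\sum_{v\in V}(1-v)=|V|/2\le2^{n-1}-1 .$$

By Jensen's inequality $\sigma\le K^{|V|/2}$. This proves "$\le$" in (4.4). Chains approaching this value are constructed in the Appendix. ∎

For $\rho=(1-\lambda)\mathbb E+\lambda\,\mathsf{AV@R}_\alpha$ with $\lambda,\alpha\in(0,1)$, formula (4.4) reads

$$\sup_T\kappa_{n,T}=\left(1+\frac{\lambda}{\alpha(1-\lambda)}\right)^{2^{n-1}-1}.$$

Thus any positive weight on the expectation removes the growth in the horizon. The best remaining constant is doubly exponential in the number of states.

## 5 Discussion and examples

**The assumptions.** Let $\rho=\mathsf{AV@R}_\alpha$, $\alpha\in(0,1)$, and let $\eta_t$, $t\in\mathbb Z$, be independent Bernoulli variables with mean $\alpha$. In each case below, $Z$ is the indicator of a single path whose successive conditional probabilities are at most $\alpha$. Hence $\bar\rho^T(Z)=\alpha^{-T}\mathbb E[Z]$, and the level in (1.2) cannot be raised.

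* *Unequal marginals.* Take the two-state Markov chain $\xi_t=\eta_1\cdots\eta_t$ and $Z=\xi_T$.
* *A path dependent cost.* Take $\xi_t=\eta_t$ and $Z=\xi_1\cdots\xi_T$.
* *Stationary data without the Markov property.* Let $\xi_t=1$ if $\eta_t=0$. Let $\xi_t=3$ if $\eta_{t-T}=0$ and $\eta_{t-T+1}=\dots=\eta_t=1$. Let $\xi_t=2$ otherwise, and take $Z=\mathbf 1_{\{\xi_T=3\}}$.

**Additive costs.** For $a<\infty$, subadditivity and (1.4) give, for every chain,

$$\bar\rho^T\Big(\sum_{t=1}^Tf_t(\xi_t)\Big)\le\sum_{t=1}^T\mathsf{AV@R}_{1/\kappa_{n,t}}\big(f_t(\xi_t)\big).$$

Consider the average $\bar Z_T:=T^{-1}\sum_tf(\xi_t)$ with $f\ge0$, and let $\rho=\mathsf{AV@R}_\alpha$ with $\alpha\le1/2$. The supremum of $\bar\rho^T(\bar Z_T)/\mathbb E[\bar Z_T]$ is then exactly $T^{-1}\sum_{t=1}^TB_n(t)$. Indeed, (2.5) extends to sums by backward induction, and the matrices in Example 1 with $q=1-\alpha$ serve all $t$ at once.

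**Observed regimes.** The costs need not take finitely many values. Let $\xi_t=(X_t,W_t)$, where $X_t$ is a chain and $W_t$ is any random vector. Suppose that the conditional law of $\xi_{t+1}$, given the past, depends only on $X_t$.

Let $\rho=\mathsf{AV@R}_\alpha$ with $\alpha\le1/2$. For $f\ge0$ and $t\ge2$, the conditional risk of $f(\xi_t)$ is at most $\alpha^{-1}\mathbb E[f(\xi_t)\,|\,X_{t-1}]$, and Proposition 3.2 applies to this function of $X_{t-1}$. If all the costs $f_t(\xi_t)$ are distributed as an integrable variable $Z$, the argument for (1.4) shows that their average satisfies

$$\bar\rho^T(\bar Z_T)\le\mathsf{AV@R}_{\alpha/B_n(T-1)}(Z).$$

For standard normal $Z$ and fixed $n,\alpha$, the right hand side is $O(\sqrt{\log T})$. By contrast, for equicorrelated normal data with fixed correlation in $(0,1)$, the value computed in [12, (5.6)] grows like $\log T$.

**The exponent 2 in Proposition 4.1.** The last assertion of that proposition fails if $\psi(q)=O(q^2)$ is weakened to $\psi(q)=O(q^m)$ with $m<2$.

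**Example 3** Let $\psi(q)=q^m$ with $1<m<2$, let $n=3$, and let $T$ be large. Put

$$q:=T^{-1/m},\qquad r:=T^{1/m-2/m^2},\qquad M:=\lceil r^{-m}\rceil=o(T).$$

Let $\pi_3=T^{1/m-1}\pi_2$ with $\pi_2\le1/T$. In the first half of the horizon use the off-diagonal entries

$$P(3,1)=r,\qquad P(1,3)=r\pi_3/\pi_1,\qquad P(2,3)=q,\qquad P(3,2)=r^m,$$

and suppress the moves $3\to1$ and $2\to3$. In the second half use only $P(3,2)=q$ and $P(2,3)=1/T$, and suppress $3\to2$. Both matrices are reversible with respect to $\pi$. Leave all other rows unchanged, including those of stage 1.

Consider the paths that start at state 1 and make exactly three moves: $1\to3$ in the first quarter, $3\to2$ within the next $M$ steps, and $2\to3$ in the second half. Their number is of order $T^2M$.

Under the matrices $Q_t$ these moves have probabilities at least $r\pi_3$, $r^m$ and $1/T$. The probability of leaving the current state is $O(r^m)$ during the first visit to state 3, and $O(1/T)$ at all other times. So the product of the holding probabilities is bounded below by a positive constant. By (2.5),

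$$\kappa_{3,T}\ge\text{const}\cdot Tr=\text{const}\cdot\Lambda_T^{\,2}\;T^{(1-1/m)(2/m-1)},$$

which is of larger order than $\Lambda_T^{\,2}$.

We have not determined the order of $\kappa_{n,T}$ for these risk measures when $n\ge3$. For $\mathsf{AV@R}_\alpha$ with $\alpha>1/2$, we have no exact formula valid for all $T$.

## 6 Appendix

We prove "$\ge$" in (4.4). Let $a<\infty$, $b>0$ and $K=a/b$.

Give the states positive weights $\pi_x$. We do not normalize them, since the condition $\pi P=\pi$ is unaffected by scaling. For a vector $\mu\ge0$ of *masses*, call $\mu_x/\pi_x$ the *density* of state $x$. We allow two operations:

* replace $\mu$ by $\mu Q$, where $Q$ is admissible for some stochastic matrix $P$ with $\pi P=\pi$;
* discard mass, that is, decrease some entries of $\mu$.

If $\mu$ is obtained from $\pi$ by finitely many operations, then $\mu\le\pi Q_1\cdots Q_T$ for some chain and some admissible matrices, with $Q_1=P_1$. By (2.5),

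$$\sup_T\kappa_{n,T}\ge\mu_n/\pi_n . \tag{6.1}$$

We say that a statement holds *for rapidly decreasing* $\varepsilon_1,\dots,\varepsilon_r$ if it holds for all sufficiently small $\varepsilon_1>0$, then for all sufficiently small $\varepsilon_2>0$ (with a threshold depending on $\varepsilon_1$), and so on. A finite conjunction of such statements is again such a statement.

The next lemma shows that each auxiliary state squares the density ratio against which mass can be moved.

**Lemma 6.1** *Fix an integer $r\ge0$, two states $i\ne j$ with their weights and masses, and numbers $0\le\Delta'<\Delta$. Suppose that*

$$h_i:=(\mu_i-\Delta)/\pi_i\quad\text{and}\quad h_j:=(\mu_j+\Delta')/\pi_j\quad\text{satisfy}\quad h_j<K^{2^r}h_i .$$

*Given $r$ auxiliary states with rapidly decreasing weights, finitely many operations turn $(\mu_i,\mu_j)$ into $(\mu_i-\Delta,\mu_j+\Delta')$. The operations involve only $i$, $j$ and the auxiliary states, and the initial masses of the auxiliary states are irrelevant.*

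**Proof.** Note that $h_i>0$. First let $r=0$. Choose $0<a'<a$ and $b'>b$ with $\delta:=a'h_i-b'h_j>0$. Choose $0<F_0<\min\{\pi_i,\pi_j\}$ so small that

$$g(F_0/\pi_i)\ge a'F_0/\pi_i,\qquad\psi(F_0/\pi_j)\le b'F_0/\pi_j .$$

For $F\in[0,F_0]$, let the only off-diagonal entries of $P$ be $P(i,j)=F/\pi_i$ and $P(j,i)=F/\pi_j$. Then $\pi P=\pi$. By (2.6), the matrix with $Q(i,j)=g(F/\pi_i)$ and $Q(j,i)=\psi(F/\pi_j)$ is admissible. Applied to the current masses $\tilde\mu$, it moves the net amount

$$\tilde\mu_i\,g(F/\pi_i)-\tilde\mu_j\,\psi(F/\pi_j)$$

from $i$ to $j$.

While the total moved is at most $\Delta'$, the density of $i$ is at least $h_i$ and that of $j$ is at most $h_j$. So this amount is at least $\delta F_0$ when $F=F_0$. By continuity in $F$, any amount in $[0,\delta F_0]$ can be moved in one step. We move exactly $\Delta'$ in finitely many steps, and then discard $\Delta-\Delta'$ at $i$.

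Now assume the lemma for $r$, put $H:=K^{2^r}$, and suppose that $h_j<H^2h_i$. Choose $\ell,\ell'$ and $\gamma>1$ with

$$h_j/H<\ell<\ell'<Hh_i,\qquad\gamma^2\Delta'<\Delta .$$

Let $z$ be the first of the $r+1$ auxiliary states, and let $\varepsilon$ be its weight. Discard its mass. Then repeat the following two transfers until $j$ has received $\Delta'$.

1. Raise the density of $z$ to $\ell'$, removing from $i$ exactly $\gamma$ times the mass added to $z$.
2. Lower the density of $z$ to $\ell$, adding to $j$ the smaller of $\gamma^{-1}\varepsilon(\ell'-\ell)$ and the part of $\Delta'$ not yet delivered.

There are $\lceil\gamma\Delta'/(\varepsilon(\ell'-\ell))\rceil$ rounds. The total mass removed from $i$ is at most $\gamma^2\Delta'+\gamma\varepsilon\ell'$, which is less than $\Delta$ for small $\varepsilon$. Thus the density of $i$ stays at least $h_i$, and that of $j$ stays at most $h_j$.

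Since $\ell'<Hh_i$ and $h_j<H\ell$, every transfer satisfies the hypothesis of the lemma for $r$. For fixed $\varepsilon$ there are finitely many transfers. All of them can therefore be carried out with the remaining $r$ auxiliary states, provided their weights decrease rapidly. Finally, discard the surplus at $i$. ∎

To finish, fix $\eta\in(0,1)$ and define

$$H_1:=1,\qquad H_k:=(1-\eta)^2K^{2^{n-k}}H_{k-1},\quad k=2,\dots,n .$$

Let $\pi_1=1$, let $\pi_2,\dots,\pi_n$ decrease rapidly, and start from $\mu=\pi$. For $k=2,\dots,n$ in turn, empty state $k$ and apply Lemma 6.1 with $i=k-1$, $j=k$, auxiliary states $k+1,\dots,n$, and

$$\Delta=\eta\pi_{k-1}H_{k-1},\qquad\Delta'=\pi_kH_k .$$

Before this step, state $k-1$ has density $H_{k-1}$. The hypotheses hold because $\Delta'<\Delta$ for small $\pi_k$, and $H_k<K^{2^{n-k}}(1-\eta)H_{k-1}$. After the step, state $k$ has density $H_k$.

At the end, state $n$ has density

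$$H_n=(1-\eta)^{2(n-1)}K^{2^{n-2}+\dots+2+1}=(1-\eta)^{2(n-1)}K^{2^{n-1}-1}.$$

Using (6.1) and letting $\eta\downarrow0$ completes the proof of (4.4).

## References

[1] C.H. Bennett, Time/space trade-offs for reversible computation, *SIAM Journal on Computing*, 18 (1989), 766–776.

[2] D.A. Iancu, M. Petrik and D. Subramanian, Tight approximations of dynamic risk measures, *Mathematics of Operations Research*, 40 (2015), 655–682.

[3] L. Lovász and M. Simonovits, Random walks in a convex body and an improved volume algorithm, *Random Structures and Algorithms*, 4 (1993), 359–412.

[4] C.A. O'Cinneide, Entrywise perturbation theory and error analysis for Markov chains, *Numerische Mathematik*, 65 (1993), 109–120.

[5] A. Pichler and R. Schlotter, Martingale characterizations of risk-averse stochastic optimization problems, `arXiv:1802.03639`.

[6] T. Radzik, Newton's method for fractional combinatorial optimization, in *Proceedings of the 33rd IEEE Symposium on Foundations of Computer Science*, pp. 659–669, 1992.

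[7] S. Raeisi and M. Mosca, Asymptotic bound for heat-bath algorithmic cooling, *Physical Review Letters*, 114 (2015), 100404.

[8] A. Ruszczyński, Risk-averse dynamic programming for Markov decision processes, *Mathematical Programming*, 125 (2010), 235–261.

[9] L. Saloff-Coste and J. Zúñiga, Merging and stability for time inhomogeneous finite Markov chains, `arXiv:1004.2296`.

[10] A. Shapiro, D. Dentcheva and A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory*, SIAM, Philadelphia, 2009.

[11] E. Thiede, B. Van Koten and J. Weare, Sharp entrywise perturbation bounds for Markov chains, `arXiv:1410.1431`.

[12] L. Xin and A. Shapiro, Bounds for nested law invariant coherent risk measures, *Operations Research Letters*, 40 (2012), 431–435.
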